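\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\Hb}{\mathbb{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sgn}{\operatorname{sgn}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{A short proof of the functional central limit theorem\\ for the residual marked process of a functional autoregression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Goodness--of--Fit test of Gonz\'alez--Manteiga, Ruiz--Medina and Febrero--Bande for an autoregressive process in a separable Hilbert space $\Hb$ rests on a functional central limit theorem for an empirical process marked by the residuals. A short proof is given, which uses no martingale limit theorem and only second moments. The innovations are sorted according to the position of the preceding observation. The empirical process then becomes a finite sum of independent random walks run at random clocks, and Donsker's theorem and the ergodic theorem give its limit in $C_{\Hb}([0,1])$, jointly for arbitrary covariate values. The theorem can also be read as asserting uniform convergence along a path of quantiles. Under the original assumptions this stronger assertion is shown to be false. It is proved under one additional condition, on near ties.
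\end{abstract}

\section{Introduction}\label{intro}

The Autoregressive Hilbertian process of order one (AR$\Hb$(1) process) is the basic linear model for functional time series, and its theory is developed in \cite{Bosq}. Recent specification tests for functional time series can be found in \cite{Alvarez,Cui}.

For real--valued time series, Goodness--of--Fit (GoF) tests based on an empirical process marked by the residuals were studied by Koul and Stute \cite{KS} and by Escanciano \cite{Esc}. Both papers obtain uniform weak convergence under a smoothness condition on the conditional distributions. Tsukuda and Nishiyama \cite{TN} avoid that condition by working in $L^2$. Gonz\'alez--Manteiga, Ruiz--Medina and Febrero--Bande \cite{GRF} carry the approach to AR$\Hb$(1) processes. Their main result (Theorem 2 in \cite{GRF}) states that the marked process $\{V_n(x),\ x\in\Hb\}$ converges, in $C_\Hb([0,1])$, to a Gaussian process $W_\infty$ with covariance $F(x\wedge y)\,C$. Here $F$ is the marginal distribution function in a given basis, and $C$ is the covariance operator of the innovations.

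The known arguments go through limit theory for martingales. In \cite{GRF}, the conditions of a Hilbert--valued martingale central limit theorem are checked first, then those of Walk's invariance principle \cite{Walk}, and a Cram\'er--Wold argument is added. The proof in \cite{TN} combines the martingale central limit theorem with a tightness criterion. One may also quote an invariance principle for stationary Hilbert--valued sequences \cite{DM}, which moves the work into the quoted result.

The proof below needs none of these. Finitely many orthants cut $\Hb$ into finitely many cells, and the innovations that follow the visits to different cells form independent i.i.d.\ sequences. The marked process is therefore \emph{exactly} a sum of time--changed random walks. All the dependence sits in the clocks, for which a law of large numbers suffices. The sorting device is classical. It is a form of Doob's optional skipping \cite{Doob}, and it was used for finite Markov chains in \cite{Bill61} and for adaptive designs in \cite{MP}. The random change of time is that of \cite[Section 14]{Bill}. The contribution here is the observation that these two devices give the whole theorem.

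The statement in \cite{GRF} needs interpretation, because $V_n$ is indexed by $\Hb$ and is not itself an element of $C_\Hb([0,1])$. The variable in $[0,1]$ can have two meanings, and both occur in \cite{GRF}.
\begin{itemize}
\item It can be the fraction of the sample in use, as in Walk's principle. The assertion is then Theorem \ref{main} below. It is proved for all covariate values and every basis, without the fourth moment and Carleman conditions of \cite{GRF}.
\item It can be the level $t$ of a quantile $q(t)$ of the covariate, as in the Kolmogorov--Smirnov statistic. Convergence then holds in $L^2$, and in $C_\Hb([0,1])$ on slowly refined grids (Corollary \ref{cor}). Uniform convergence is \emph{false} under the assumptions of \cite{GRF} alone (Theorem \ref{counter}), so no proof of that version exists. We prove it under an extra hypothesis (Theorem \ref{unif}).
\end{itemize}

The paper is organized as follows. Section \ref{prel} introduces the model and two lemmas. The Functional Central Limit Theorem is proved in Section \ref{asym}, and does not depend on anything after it other than the textbook facts listed in Appendix \ref{class}. Uniformity in the quantile level is examined in Section \ref{path}, and Section \ref{final} contains some closing remarks. The counterexample is constructed in Appendix \ref{appc}.

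\section{Preliminaries}\label{prel}

Let $\Hb$ be a real separable Hilbert space, let $\Gamma$ be a bounded linear operator on $\Hb$ with $\|\Gamma\|<1$, and consider the equation
\begin{equation}\label{model}
Y_i=\Gamma(Y_{i-1})+\varepsilon_i,\qquad i\in\mathbb Z .
\end{equation}

\noindent\textbf{Assumption B1.} The $\varepsilon_i$ are i.i.d.\ and centered, with $\sigma^2:=\E\|\varepsilon_1\|^2<\infty$, and $Y$ is a strictly stationary solution of (\ref{model}).

\medskip
Assumptions A1--A2 of \cite{GRF} consist of B1 and three further requirements: $\E\|\varepsilon_1\|^4<\infty$; the Carleman condition $\sum_k(\E\|X\|^k)^{-1/k}=\infty$, with all moments finite, for $X=Y_0$ and $X=\varepsilon_1$; and independence of $Y_0$ from $\varepsilon_i$, $i\ge1$.

Under B1, $\Gamma^k(Y_{i-k})\to0$ in probability as $k\to\infty$, so $Y_i=\sum_{k\ge0}\Gamma^k(\varepsilon_{i-k})$. Hence $Y$ is ergodic, and $\{Y_j,\ j\le i\}$ is independent of $\{\varepsilon_j,\ j>i\}$.

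Put $C=\E[\varepsilon_1\otimes\varepsilon_1]$. We denote by $W$ an $\Hb$--valued Wiener process with $\E[W(s)\otimes W(t)]=(s\wedge t)\,C$. The space $C_\Hb([0,1])$ carries the supremum norm, $D_\Hb([0,1])$ carries the Skorokhod topology, and $\Rightarrow$ denotes convergence in distribution.

\subsection{The marked empirical process}

Fix any orthonormal basis $\{\phi_j\}$, and identify $y\in\Hb$ with its coordinates $y_j=\langle y,\phi_j\rangle$. It costs nothing to let the index $x$ range over $\mathbb X=[-\infty,\infty]^{\mathbb N}\supset\Hb$. With $\le$ and $\wedge$ understood coordinatewise, set
\[
E(x)=\{y\in\Hb:\ y\le x\},\qquad F(x)=P(Y_0\in E(x)).
\]
Note that $E(x)\cap E(y)=E(x\wedge y)$. Under the simple null hypothesis $H_0:\Gamma=\Gamma_0$, the residuals $Y_i-\Gamma_0(Y_{i-1})$ are the innovations, and the process of \cite{GRF} is
\[
V_n(x)=\frac1{\sqrt n}\sum_{i=1}^n\varepsilon_i\one_{E(x)}(Y_{i-1}).
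\]
For a Borel set $A\subset\Hb$ and $s\in[0,1]$, let
\[
S_n(s,A)=\frac1{\sqrt n}\sum_{i=1}^{[ns]}\varepsilon_i\one_A(Y_{i-1})
+\frac{ns-[ns]}{\sqrt n}\,\varepsilon_{[ns]+1}\one_A(Y_{[ns]}),
\]
and write $S_n(s,x)=S_n(s,E(x))$. Then $S_n(\cdot,x)\in C_\Hb([0,1])$ and $S_n(1,x)=V_n(x)$.

A \emph{quantile path} is a map $q:[0,1]\to\mathbb X$, with nondecreasing right--continuous coordinates, such that $F(q(t))=t$ for all $t$. It plays the role of $P_{Y_0}^{-1}$ in \cite{GRF} (see Remark \ref{reminv}).

\subsection{Reduction to independent random walks}

Let $A_1,\dots,A_r$ be a Borel partition of $\Hb$. Take independent variables $Y_0'$ and $\eta_{a,l}$, $1\le a\le r$, $l\ge1$, with $Y_0'$ distributed as $Y_0$ and each $\eta_{a,l}$ as $\varepsilon_1$. Run the autoregression by the following rule:
\begin{quote}
if $Y'_{i-1}\in A_a$, let $\varepsilon_i'$ be the first unused term of the row $\eta_{a,1},\eta_{a,2},\dots$, and put $Y_i'=\Gamma(Y'_{i-1})+\varepsilon_i'$.
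\end{quote}

\begin{lemma}\label{sort}
Under Assumption B1, $(Y_0',\varepsilon_1',\varepsilon_2',\dots)$ has the same law as $(Y_0,\varepsilon_1,\varepsilon_2,\dots)$.
\end{lemma}

\begin{proof}
A point $(y_0,z_1,\dots,z_n)\in\Hb^{n+1}$ generates the states $y_i=\Gamma(y_{i-1})+z_i$, and hence an itinerary $(a_1,\dots,a_n)$, defined by $y_{i-1}\in A_{a_i}$. It suffices to compare the two laws on a Borel set $G\subset\Hb^{n+1}$ whose points share one itinerary. Put $l_i=\#\{j\le i:\ a_j=a_i\}$. Then
\[
\{(Y_0',\varepsilon_1',\dots,\varepsilon_n')\in G\}=\{(Y_0',\eta_{a_1,l_1},\dots,\eta_{a_n,l_n})\in G\},
\]
since on either event induction gives $\varepsilon_i'=\eta_{a_i,l_i}$ for $i\le n$. The pairs $(a_i,l_i)$ are nonrandom and distinct, so the vector on the right has the law of $(Y_0,\varepsilon_1,\dots,\varepsilon_n)$.
\end{proof}

Each row will be handled by Donsker's theorem in $\Hb$. This is known \cite{Kuelbs}, and we include its short derivation from the Euclidean case.

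\begin{lemma}\label{donsker}
Under Assumption B1, the polygonal random walk $W_n:=S_n(\cdot,\Hb)$ satisfies $W_n\Rightarrow W$ in $C_\Hb([0,1])$.
\end{lemma}

\begin{proof}
Let $\pi_d$ be the projection onto the span of $\phi_1,\dots,\phi_d$. By (R1) of Appendix \ref{class}, $\pi_dW_n\Rightarrow\pi_dW$. By (R3), both $\E\sup_s\|W_n(s)-\pi_dW_n(s)\|^2$ and $\E\sup_s\|W(s)-\pi_dW(s)\|^2$ are at most $4\E\|\varepsilon_1-\pi_d\varepsilon_1\|^2$, which tends to zero as $d\to\infty$. Now apply (R4).
\end{proof}

\section{Asymptotic distribution under the simple null hypothesis}\label{asym}

\subsection{Functional Central Limit Theorem}

\begin{theorem}\label{main}
Under Assumption B1, for every $m\ge1$ and all $x_1,\dots,x_m\in\mathbb X$,
\[
\big(S_n(\cdot,x_1),\dots,S_n(\cdot,x_m)\big)\Rightarrow\big(K(\cdot,x_1),\dots,K(\cdot,x_m)\big)\quad\text{in } C_\Hb([0,1])^m,
\]
where $K$ is the centered $\Hb$--valued Gaussian process with
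\begin{equation}\label{cov}
\E[K(s,x)\otimes K(t,y)]=(s\wedge t)\,F(x\wedge y)\,C .
\end{equation}
In particular, the finite--dimensional distributions of $V_n$ converge to those of $W_\infty:=K(1,\cdot)$, whose covariance operator is $F(x\wedge y)\,C$.
\end{theorem}

\begin{proof}
We write $S_n$ in terms of time--changed random walks, and pass to the limit in the walks and in the clocks.

Let $A_1,\dots,A_r$ be the partition generated by $E(x_1),\dots,E(x_m)$, and put $p_a=P(Y_0\in A_a)$. By Lemma \ref{sort}, we may assume that the process is built from the rows $\eta_{a,\cdot}$. Let $W_{n,a}$ be the polygonal random walk of row $a$, normalized as in Lemma \ref{donsker}, and define the clock
\[
\tau_{n,a}(s)=\int_0^s\one_{A_a}(Y_{[nu]})\,du .
\]
On the interval $[(i-1)/n,i/n]$ this clock stands still if $Y_{i-1}\notin A_a$. Otherwise it advances linearly by $1/n$, and $\varepsilon_i$ is the next step of the walk of row $a$. Therefore
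\begin{equation}\label{ident}
S_n(s,A_a)=W_{n,a}(\tau_{n,a}(s)),\qquad s\in[0,1].
\end{equation}

The rows are independent, so Lemma \ref{donsker} gives $(W_{n,a})_{a\le r}\Rightarrow(W^{(a)})_{a\le r}$, where the $W^{(a)}$ are independent copies of $W$. By the ergodic theorem (R2), almost surely $\tau_{n,a}(s)\to p_as$ for all $s$, and the convergence is uniform because the clocks are $1$--Lipschitz. These limits are nonrandom, so walks and clocks converge jointly. Composition of continuous functions is continuous for the supremum norms. Hence (\ref{ident}) yields
\begin{equation}\label{cells}
\big(S_n(\cdot,A_a)\big)_{a\le r}\Rightarrow\big(W^{(a)}(p_a\,\cdot)\big)_{a\le r}\quad\text{in }C_\Hb([0,1])^r .
\end{equation}
Summing over the cells contained in each $E(x_k)$ gives the asserted convergence, with
\[
K(s,x_k)=\sum_{a:\,A_a\subset E(x_k)}W^{(a)}(p_as).
\]
This family is centered Gaussian. Its covariance is (\ref{cov}), because the $p_a$ of the cells common to $E(x_k)$ and $E(x_l)$ add up to $F(x_k\wedge x_l)$.
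\end{proof}

The case $m=1$, $s=1$ is the Central Limit Theorem $V_n(x)\Rightarrow\mathcal N(0,F(x)C)$ (Theorem 1 in \cite{GRF}), which thus needs no separate proof.

\subsection{Convergence as a function of the covariate}

The same argument gives limits for $V_n$ as a random function of $x$, with no further assumption. Part (i) below is the analogue, in the present model, of Theorem 1.1 in \cite{TN}. For $f:[0,1]\to\Hb$, let $\Pi_mf$ be the polygon that agrees with $f$ at the points $j/m$, $0\le j\le m$.

\begin{corollary}\label{cor}
Let Assumption B1 hold.
\begin{itemize}
\item[(i)] For every finite Borel measure $\nu$ on $\mathbb X$ (in particular, on $\Hb$), $V_n\Rightarrow W_\infty$ in $L^2(\nu;\Hb)$. Here $W_\infty$ is the centered Gaussian element with covariance kernel $F(x\wedge y)\,C$.
\item[(ii)] For every quantile path $q$, there are integers $m_n\to\infty$ such that $\Pi_{m_n}(V_n\circ q)\Rightarrow W$ in $C_\Hb([0,1])$.
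\end{itemize}
\end{corollary}

\begin{proof}
(i) Put $\psi(y)=\one\{y\le\cdot\}\in L^2(\nu)$, so that $V_n=n^{-1/2}\sum_{i\le n}\psi(Y_{i-1})\varepsilon_i$. The map $\psi$ is bounded, and it is Borel by Fubini's theorem and the separability of $L^2(\nu)$. So there are Borel maps $\psi_d$, each with finitely many values, such that $\delta_d:=\E\|\psi(Y_0)-\psi_d(Y_0)\|^2\to0$. Define $V_{n,d}$ with $\psi_d$ in place of $\psi$. Let $(G,G_d)$ be a centered Gaussian pair with the covariance of $(\psi(Y_0)\varepsilon_1,\psi_d(Y_0)\varepsilon_1)$. Then $G$ has the law of $W_\infty$.

The proof of (\ref{cells}) applies to any finite Borel partition. Using the level sets of $\psi_d$, we get $V_{n,d}\Rightarrow G_d$. By orthogonality of the summands,
\[
\E\|V_n-V_{n,d}\|^2=\sigma^2\delta_d=\E\|G-G_d\|^2,
\]
and (R4) applies.

(ii) Since $F(q(s)\wedge q(t))=s\wedge t$, Theorem \ref{main} gives $\Pi_m(V_n\circ q)\Rightarrow\Pi_mW$ for each $m$. Moreover, $\Pi_mW\to W$ uniformly. Weak convergence is metrizable, so a diagonal choice of $m_n$ gives the claim.
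\end{proof}

\section{Asymptotic properties along a quantile path}\label{path}

The Kolmogorov--Smirnov statistic of \cite{GRF} is the supremum norm of $t\mapsto V_n(q(t))$. The process in equation (27) of \cite{GRF} is $t\mapsto S_n(t,q(t))$. Walk's principle applies to neither. It concerns the partial sums of one martingale difference sequence, and here the summands change with $t$. The next result shows that this gap cannot be closed.

\begin{theorem}\label{counter}
There exist an AR$\Hb$(1) process satisfying Assumptions A1--A2 of \cite{GRF}, a basis $\{\phi_j\}$ of eigenvectors of $C_0^Y=\E[Y_0\otimes Y_0]$, and a quantile path $q$ with values in $\Hb$, such that neither of the sequences
\[
\max_{0\le j\le n}\|V_n(q(j/n))\|,\qquad \max_{0\le j\le n}\|S_n(j/n,q(j/n))\|
\]
is bounded in probability. One can take $\varepsilon_1$ bounded, $\|\Gamma\|=1/2$, and $C_0^Y$ injective.
\end{theorem}

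The proof is given in Appendix \ref{appc}. For this model neither process converges in $D_\Hb([0,1])$, no interpolation of them at the points $j/n$ converges in $C_\Hb([0,1])$, and $V_n$ does not converge uniformly over $\Hb$.

\begin{remark}\label{reminv}
The properties of $q=P_{Y_0}^{-1}$ used in \cite{GRF} are $F(q(t))=t$ and $F(q(s)\wedge q(t))=s\wedge t$. We took them as the basis of our definition because equation (10) of \cite{GRF} does not determine a map in infinite dimensions. That equation requires certain subsets of $E(x)$ to have positive $\mathcal N(0,C_0^Y)$--measure, for every $x\in(C_0^Y)^{1/2}(\Hb)$ with $F(x)\ge t$. If $\lambda_j>0$ are the eigenvalues of $C_0^Y$, such an $x$ has $x_j/\sqrt{\lambda_j}\to0$. The measure of $E(x)$ is then $\prod_j\Phi(x_j/\sqrt{\lambda_j})=0$, where $\Phi$ is the standard normal distribution function. So the requirement is either vacuous or impossible.
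\end{remark}

Given a quantile path, put $U_i=\inf\{t:\ Y_i\le q(t)\}$. By right--continuity, $Y_i\le q(t)$ if and only if $U_i\le t$. Hence $U_i$ is uniform on $[0,1]$. In the counterexample, long stretches of the $U_i$ are nearly tied. The following assumption rules this out.

\medskip
\noindent\textbf{Assumption B2.} $\mu_4:=\E\|\varepsilon_1\|^4<\infty$, and there are $c_0,\alpha>0$ such that $P(|U_k-U_0|\le\delta)\le c_0\delta^\alpha$ for all $k\ge1$ and $\delta>0$.

\begin{theorem}\label{unif}
Under Assumptions B1--B2, in $D_\Hb([0,1])$,
\[
\{V_n(q(t))\}\Rightarrow\{W(t)\},\qquad \{S_n(t,q(t))\}\Rightarrow\{W(t^2)\}.
\]
For any $m_n\to\infty$, the images of these processes under $\Pi_{m_n}$ converge to the same limits in $C_\Hb([0,1])$.
\end{theorem}

\begin{proof}
The proof combines Theorem \ref{main} with dyadic chaining and a fourth moment bound of Burkholder--Rosenthal type. The letter $c$ denotes constants depending only on $\mu_4$, $c_0$ and $\alpha$.

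For an interval $I$, put
\[
T_k=\sum_{i\le k}\varepsilon_i\one_I(U_{i-1}),\qquad M=M(I)=\max_{k\le n}\|T_k\|,\qquad N=N(I)=\sum_{i\le n}\one_I(U_{i-1}).
\]
The inequality $\|y+z\|^4\le\|y\|^4+4\|y\|^2\langle y,z\rangle+8\|y\|^2\|z\|^2+3\|z\|^4$, applied at each step, gives $\E\|T_n\|^4\le8\sigma^2\E[M^2N]+3\mu_4\E N$. By (R3) and $N\le N^2$,
\[
\E M^4\le32\sigma^2\E[M^2N]+12\mu_4\E N\le\tfrac12\E M^4+c\,\E N^2 .
\]
As $\E M^4<\infty$, it follows that $\E M(I)^4\le c\,\E N(I)^2$.

Let $\mathcal D_j$ be the family of intervals $((l-1)2^{-j},l2^{-j}]$, $1\le l\le2^j$. The sum $\sum_{I\in\mathcal D_j}N(I)^2$ counts the ordered pairs of observations lying in a common interval. By B2, its mean is at most $n+c_0n^22^{-j\alpha}$. Hence
\begin{equation}\label{level}
n^{-1/2}\,\E\max_{I\in\mathcal D_j}M(I)\le c\,(n^{-1/4}+2^{-j\alpha/4}).
\end{equation}

Take $J=\lceil3\alpha^{-1}\log_2n\rceil$. Outside an event of probability at most $c_0n^22^{-J\alpha}\le c_0/n$, no member of $\mathcal D_J$ contains two of $U_0,\dots,U_{n-1}$. For $p<J$, put $t_p=2^{-p}[2^pt]$. The interval $(t_p,t]$ is the disjoint union of at most one member of each $\mathcal D_j$, $p<j\le J$, and of a subset of one member of $\mathcal D_J$. Outside the exceptional event, therefore,
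\[
\Delta_{n,p}:=\sup_{s,t}\|S_n(s,q(t))-S_n(s,q(t_p))\|\le\frac1{\sqrt n}\sum_{j=p+1}^J\max_{I\in\mathcal D_j}M(I)+\frac1{\sqrt n}\max_{i\le n}\|\varepsilon_i\| .
\]
By (\ref{level}) and $\E\max_{i\le n}\|\varepsilon_i\|\le(n\mu_4)^{1/4}$, the right side has mean at most $c\,(Jn^{-1/4}+2^{-p\alpha/4})$. Thus $\lim_p\limsup_nP(\Delta_{n,p}>\delta)=0$ for every $\delta>0$.

The Gaussian field $\widetilde K(s,t)=K(s,q(t))$ has covariance $(s\wedge s')(t\wedge t')\,C$. Its increments have sixth moment $O((|s-s'|+|t-t'|)^3)$, so it has a continuous version by Kolmogorov's criterion. For fixed $p$, Theorem \ref{main} gives
\[
\{S_n(1,q(t_p))\}\Rightarrow\{\widetilde K(1,t_p)\},\qquad\{S_n(t,q(t_p))\}\Rightarrow\{\widetilde K(t,t_p)\}\quad\text{in }D_\Hb([0,1]).
\]
As $p\to\infty$, these limits converge uniformly to $\widetilde K(1,t)$ and $\widetilde K(t,t)$, which are distributed as $W(t)$ and $W(t^2)$. Now (R4) gives the first assertion.

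Finally, if $f_n\to f$ in $D_\Hb([0,1])$ and $f$ is continuous, then $f_n\to f$ uniformly, and so $\Pi_{m_n}f_n\to f$ uniformly. The second assertion follows by Skorokhod's representation theorem.
\end{proof}

\begin{remark}
The condition on near ties holds in the following two situations, for every quantile path.

(a) Suppose that $(Y_0,Y_1)$ has a square integrable density $f$ with respect to the product of its marginals, as it does when $\Gamma=0$. By the Markov property, $(Y_0,Y_k)$ has density $\E[f(y,Y_1)\mid Y_k=z]$, whose $L^2$ norm is at most $\|f\|_2$. The Cauchy--Schwarz inequality gives $P(|U_k-U_0|\le\delta)\le\|f\|_2\sqrt{2\delta}$.

(b) Suppose that $\varepsilon_1$ is Gaussian and that $\Gamma$ and $C$ are diagonal in a common orthonormal basis. Put $\gamma=\|\Gamma\|$. The coordinate pairs of $(Y_0,Y_k)$ in that basis are independent, with correlations at most $\gamma$ in modulus. For such Gaussian pairs, hypercontractivity \cite{Nelson} gives $P(Y_0\in A,Y_k\in A)\le P(Y_0\in A)^{2/(1+\gamma)}$ for every Borel set $A$. Covering $\{|u-v|\le\delta\}$ by $O(1/\delta)$ squares $I\times I$ of side $2\delta$, we obtain $\alpha=(1-\gamma)/(1+\gamma)$.
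\end{remark}

\section{Final comments}\label{final}

Identity (\ref{ident}) explains why the limit is a time--changed Wiener process: the time change is already present at every sample size. The linear form of (\ref{model}) served only to obtain ergodicity and the independence of future innovations from the past. Theorem \ref{main} therefore holds, with the same proof, for any stationary nonlinear autoregression with these two properties.

For the GoF test, Theorem \ref{counter} shows that the Brownian approximation of the Kolmogorov--Smirnov statistic needs a hypothesis beyond A1--A2, and Theorem \ref{unif} supplies one. The Cram\'er--von Mises statistic needs none. Indeed, Corollary \ref{cor}(i), with $\nu$ the image of Lebesgue measure under $q$, gives $\int_0^1\|V_n(q(t))\|^2dt\Rightarrow\int_0^1\|W(t)\|^2dt$ under B1 alone. The composite null hypothesis has not been considered here.

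\appendix

\section{Classical results}\label{class}

\begin{itemize}
\item[(R1)] \emph{Donsker's theorem.} For i.i.d.\ centered square integrable vectors in $\mathbb R^d$, the polygonal partial sum process, divided by $\sqrt n$, converges in distribution in $C_{\mathbb R^d}([0,1])$ to the Wiener process with the same covariance matrix.
\item[(R2)] \emph{Ergodic theorem.} If $Y_i=f(\varepsilon_i,\varepsilon_{i-1},\dots)$, with $f$ measurable and the $\varepsilon_i$ i.i.d., then $n^{-1}\sum_{0\le i<n}\one_A(Y_i)\to P(Y_0\in A)$ almost surely, for each measurable $A$.
\item[(R3)] \emph{Doob's inequality.} If $T$ is an $\Hb$--valued martingale, in finite discrete time or with continuous paths on $[0,1]$, then $\E\sup_s\|T_s\|^p\le(p/(p-1))^p\sup_s\E\|T_s\|^p$ for $p>1$. The constant is at most $4$ for $p=2,4$.
\item[(R4)] \emph{Approximation} (Theorem 3.2 in \cite{Bill}). In a separable metric space, suppose that $X_{n,d}\Rightarrow X^{(d)}$ as $n\to\infty$, that $X^{(d)}\Rightarrow X$ as $d\to\infty$, and that $\lim_d\limsup_nP(\operatorname{dist}(X_{n,d},X_n)>\delta)=0$ for every $\delta>0$. Then $X_n\Rightarrow X$.
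\end{itemize}

\section{Construction of the counterexample}\label{appc}

This appendix proves Theorem \ref{counter}. The starting point is a fact well known in sequential learning: an adapted sequence can use bisection to place the positive marks below a threshold and the negative marks above it (see \cite{Little,RST}). We insert rare, long bisections into a stationary sequence, and then realize that sequence as the levels $U_i$ of an AR$\Hb$(1) process.

\subsection{A stationary sequence of bisections}

For $k\ge1$, define the integers
\[
D_k=4^k,\qquad n_k=4^{D_k},\qquad \ell_k=8^{-k}n_k,\qquad L_k=D_k\ell_k=2^{-k}n_k .
\]
Let $\xi_i=(\zeta_i,\kappa_i,v_i)$, $i\in\mathbb Z$, be i.i.d.\ in $\mathcal X=\{-1,1\}\times\mathbb N_0\times[0,1]$, with independent components. The sign $\zeta_i$ is fair, and $v_i$ is uniform. The label $\kappa_i$ equals $k\ge1$ with probability $1/n_k$, and equals $0$ otherwise. Write $\xi^i=(\xi_i,\xi_{i-1},\dots)\in\mathcal X^{\mathbb N_0}$, and give this space the product topology.

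A label $\kappa_\tau=k$ starts a block $[\tau,\tau+L_k)$, which is divided into $D_k$ consecutive stages of $\ell_k$ times each. Let $T_d$ be the sum of $\zeta_{i+1}$ over the times $i$ of stage $d$. With $\sgn0=1$, put
\[
b_0=0,\qquad b_d=b_{d-1}+2^{-d}\sgn T_d,\quad 1\le d\le D_k .
\]
Then $b_{d-1}$ is determined by $\xi^i$ at every time $i$ of stage $d$, and
\begin{equation}\label{bisect}
(b_{D_k}-b_{d-1})\sgn T_d\ge2^{-D_k}.
\end{equation}

Set $g_k(\xi^i)=0$ if no $\tau\in(i-L_k,i]$ has label $k$. Otherwise take the latest such $\tau$, let $d$ be the stage of its block that contains $i$, and set
\[
g_k(\xi^i)=3k+b_{d-1}+2^{-D_k-1}v_i\in(3k-1,3k+1).
\]
Let $g_0(\xi^i)=v_i$ and $g=\sup_{k\ge0}g_k$. Each $g_k$ is continuous, so $g$ is lower semicontinuous. For $k\ge1$ we have $P(g_k\ne0)\le L_k/n_k=2^{-k}$, so almost surely only finitely many $g_k(\xi^i)$ are nonzero, and $g(\xi^i)$ is the last of them.

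Given the signs and the labels, $g(\xi^i)$ is a strictly increasing affine function of $v_i$. Its distribution function $G$ is therefore continuous. With $G(\infty)=1$, the function $u=G\circ g$ is lower semicontinuous, and $U_i:=u(\xi^i)$ is uniform on $[0,1]$. For each fixed $z$, the events $\{g(\xi^i)\le z\}\subset\{U_i\le G(z)\}$ have the same probability, so they agree almost surely.

\subsection{Divergence of the marked sums}

Let $k\ge2$, and drop the subscript from $n_k,D_k,\ell_k,L_k$. Put
\[
Z(s,t)=\frac1{\sqrt n}\sum_{0\le i<[ns]}\zeta_{i+1}\one\{U_i\le t\}.
\]
Let $\Omega_k$ be the event that exactly one $\tau\in(-L,n)$ has label $k$, that this $\tau$ lies in $[0,n/4)$, and that for each $l>k$ no time in $(-L_l,n)$ has label $l$. Then
\[
P(\Omega_k)\ge\frac14\Big(1-\frac1n\Big)^{n+L-2}-\sum_{l>k}\frac{L_l+n}{n_l}\longrightarrow\frac1{4e},\qquad k\to\infty .
\]
On $\Omega_k$, the block started at $\tau$ lies in $[0,n/2)$. Inside it $g=g_k$, and at all other times of $[0,n)$ we have $g\le3k-2$.

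Put $t_-=G(3k-1)$ and $t_*=G(3k+b_D)$. Then $t_*\ge t_-\ge1-\sum_{l\ge k}2^{-l}\ge1/2$. Also, $t_*$ belongs to a nonrandom set $\mathcal T$ of at most $2^D=\sqrt n$ points. For $0\le i<n$, consider the weight
\[
2\cdot\one\{U_i\le t_*\}-\one\{U_i\le t_-\}-1 .
\]
Almost surely on $\Omega_k$, it vanishes outside the block, and by (\ref{bisect}) it equals $\sgn T_d$ on stage $d$. Hence
\begin{equation}\label{second}
2Z(s,t_*)-Z(s,t_-)-Z(s,1)=R:=\frac1{\sqrt n}\sum_{d=1}^D|T_d|,\qquad s\ge\tfrac12 .
\end{equation}
Given the labels, the $T_d$ are independent sums of $\ell$ fair signs. So $\operatorname{Var}|T_d|\le\ell$, and H\"older's inequality gives $\E|T_d|\ge(\E T_d^2)^{3/2}(\E T_d^4)^{-1/2}\ge\sqrt{\ell/3}$. By Chebyshev's inequality, with probability $1-O(1/D)$ conditionally on $\Omega_k$,
\[
R\ge\tfrac12D\sqrt{\ell/n}=2^{k/2-1}.
\]

It remains to move $t_*$ to the grid. Write $\bar t=\lceil nt\rceil/n$. For nonrandom $t$ and $t'$, (R3) gives $\E\sup_s|Z(s,t)-Z(s,t')|^2\le4|t-t'|$, and $Z(\cdot,0)=0$ almost surely. Therefore
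\[
\Xi:=\sup_s|Z(s,t_-)|+\sup_s|Z(s,1)|+2\max_{t\in\mathcal T}\sup_s|Z(s,\bar t)-Z(s,t)|
\]
satisfies $\E\,\Xi\le4+4n^{-1/4}\le8$. By (\ref{second}), $2Z(s,\bar t_*)\ge R-\Xi$ on $\Omega_k$, for all $s\ge1/2$. Taking $s=1$ and $s=\bar t_*$, we conclude that for every $M>0$,
\begin{equation}\label{diverge}
\liminf_{k\to\infty}P\Big(\max_{j\le n}Z(1,j/n)>M,\ \max_{j\le n}Z(j/n,j/n)>M\Big)\ge\frac1{4e}.
\end{equation}

\subsection{Realization as an AR$\Hb$(1) process}

Fix a countable base of nonempty open subsets of $\mathcal X$. A \emph{word} is a sequence $w=(O_0,\dots,O_{m-1})$ of base sets, with $m=m(w)\ge1$. The cylinders $[w]=\{a:\ a_h\in O_h,\ h<m\}$ form a base of $\mathcal X^{\mathbb N_0}$. Put $\theta_w=\inf_{[w]}u$. By lower semicontinuity,
\begin{equation}\label{lsc}
u(a)>t\iff a\in[w]\text{ for some word $w$ with }\theta_w>t .
\end{equation}

Let $\mathcal J$ be the countable set of triples $(w,r,h)$, with $w$ a word, $r\ge1$ and $0\le h<m(w)$. Take $\Hb=\mathbb R\oplus\ell^2(\mathcal J)$ with its canonical basis. Choose $c_{w,r}>0$ so small that the numbers $\beta_{w,r}=m2^mc_{w,r}$ satisfy $\sum_{w,r}m\beta_{w,r}^2<\infty$. Let $\rho_i^{w,r,h}$ be independent fair signs, independent of $\xi$. The innovation $\varepsilon_i$ has first coordinate $\zeta_i$, and its other coordinates are
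\[
\varepsilon_i(w,r,h)=c_{w,r}2^h\rho_i^{w,r,h}\one\{\xi_i\in O_h\}.
\]
These innovations are i.i.d., centered and bounded. Define $(\Gamma y)(w,r,h)=\frac12y(w,r,h+1)$ for $h<m-1$, and let all other coordinates of $\Gamma y$ vanish. Then $\|\Gamma\|=1/2$. The stationary solution of (\ref{model}) has first coordinate $\zeta_i$, and
\begin{equation}\label{coord}
Y_i(w,r,h)=c_{w,r}2^h\sum_{a=0}^{m-1-h}\rho_{i-a}^{w,r,h+a}\one\{\xi_{i-a}\in O_{h+a}\}.
\end{equation}
In particular $|Y_i(w,r,h)|\le\beta_{w,r}$. Thus $Y_0$ is bounded too, and A1--A2 hold. Distinct coordinates of $Y_0$ involve disjoint sets of the signs $\rho$, so they are uncorrelated. Their variances are positive, since $\xi_0$ has full support. Hence $C_0^Y$ is injective, and the canonical basis consists of its eigenvectors.

By (\ref{coord}), $Y_i(w,r,0)>(m-1)c_{w,r}$ exactly when $\xi^i\in[w]$ and the $m$ signs $\rho$ involved all equal $+1$. Almost surely, for every $i$ and $w$, these signs all equal $+1$ for some $r$. So, almost surely,
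\begin{equation}\label{detect}
\xi^i\in[w]\iff Y_i(w,r,0)>(m-1)c_{w,r}\text{ for some }r .
\end{equation}

Finally, let $q(t)$ have first coordinate $1$, and set
\[
q(t)(w,r,h)=\begin{cases}(m-1)c_{w,r}&\text{if }h=0\text{ and }t<\theta_w,\\ \beta_{w,r}&\text{otherwise.}\end{cases}
\]
Then $q(t)\in\Hb$, and its coordinates are nondecreasing and right--continuous in $t$. By (\ref{lsc}) and (\ref{detect}), almost surely, $Y_i\le q(t)$ if and only if $U_i\le t$, for all $i$ and $t$. Hence $F(q(t))=t$, and $q$ is a quantile path. For $n=n_k$, the first coordinate of $S_n(j/n,q(t))$ is $Z(j/n,t)$. Theorem \ref{counter} now follows from (\ref{diverge}). \qed

\end{document}
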